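# Sharp limits for outlier inference in contaminated Gibbs-type mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated Gibbs-type mixture adds a diffuse contaminant to a discrete mixing measure in order to model outliers. We determine how much can be learned about these outliers when the data are drawn from the model itself. We consider Gaussian kernels on $\mathbb R^d$, a normal-inverse-Wishart base measure with $\nu$ degrees of freedom, and a Gibbs-type prior with known discount $\sigma\in(0,1)$ and absolutely continuous diversity, such as the Pitman-Yor process. No choice of contaminant allows the proportion of outliers to be estimated at rate $n^{-1/2}$. When contaminant and base measure coincide, the optimal rate is $n^{-1/2+\sigma(\nu-d+1)/\{2\nu(2-\sigma)\}}$. In the same case, the number of outliers needed to detect contamination is of order $n^{\sigma\{1-(d-1)/(2\nu)\}}$, and the number needed to identify one of them is of order $n^\sigma$. We also find the three exact orders for a class of conjugate contaminants with equal or heavier tails, where the detection threshold has a phase transition if $d\ge2$.

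**Keywords:** Bayesian nonparametrics; Gibbs-type priors; lower bounds; mixture models; outliers; stable random measures.

## 1 Introduction

Since the work of Lo (1984), mixtures driven by a discrete random probability measure have been a standard Bayesian tool for density estimation and clustering. Gibbs-type priors (Gnedin and Pitman, 2006; De Blasi et al., 2015) are among the most common mixing measures. To accommodate outliers, Camerlenghi, Corradin and Ongaro (2021) replaced a Gibbs-type prior $\tilde q$ by $\beta\tilde q+(1-\beta)P_0$, where $P_0$ is a diffuse contaminant. They derived the partition structure and the prediction rule, and showed that the fraction of singletons among the latent values converges to $1-\beta$. They used Gaussian mixtures of this type to count and locate outliers, and proposed a spike and slab test of $\beta=1$.

In a mixture, however, the latent values are not observed. The discrete component has infinitely many small atoms, and together they can imitate the contaminant. We determine how much this limits any procedure, Bayesian or not, in three tasks: i) estimating the proportion of outliers; ii) testing whether there are any; iii) pointing to one of them. We assume that the data follow the model, that the discount lies in $(0,1)$, that the diversity has a density, and that the base measure is conjugate. For the conjugate contaminants of Definition 1 we prove lower and upper bounds that match with no logarithmic gap. We also prove lower bounds that hold for every contaminant.

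The closest statistical literature concerns mixtures with one known component. Nguyen and Matias (2014) showed that the efficient information for the mixing proportion is zero in a model where the unknown density need not vanish on an interval. Patra and Sen (2016) estimated the identifiable part of the proportion, and Gadat et al. (2016) studied a parametric second component. Ingster (1997) and Donoho and Jin (2004) found detection boundaries when the uncontaminated law is known. Here the uncontaminated law is an unknown infinite mixture. Such mixtures approximate the contaminant arbitrarily well, so worst-case bounds are trivial; see also Le et al. (2026) on non-identifiability. What can be learned is determined by the typical behaviour of $\tilde q$.

One relevant property of $\tilde q$ is known: its tails are lighter than those of its mean. This was proved by Doss and Sellke (1982) for the Dirichlet process, and by Palacios Ramírez et al. (2022) for normalized stable processes and their scale mixtures. It is the idea behind our upper bounds in dimension one. In higher dimension one can do better, because the remote part of the mixture consists mostly of long thin components with gaps between them. Our lower bounds use moment matching, as in Ghosal and van der Vaart (2001), but perform it on atoms supplied by the prior and account for the cost of moving their weights. We are not aware of earlier rates for any of the three tasks in this model.

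## 2 Contaminated Gaussian mixtures and their specification

Let $\Xi$ be the set of pairs $\xi=(\mu,\Sigma)$, with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite, and let $\mathcal K_\xi$ be the corresponding Gaussian density. For a finite measure $\pi$ on $\Xi$, put $f_\pi=\int\mathcal K_\xi\,\pi(d\xi)$. A density and the measure it defines are denoted by the same symbol.

The base measure is $Q_0=\mathrm{NIW}(\mu_0,\kappa_0,\nu_0,S_0)$, with $\nu_0>d-1$. This means that $\Sigma^{-1}\sim\mathrm{Wishart}(\nu_0,S_0^{-1})$ and $\mu\mid\Sigma\sim\mathrm N(\mu_0,\Sigma/\kappa_0)$, so that

$$
f_{Q_0}(y)\propto\big[1+(y-\mu_0)^\top\{(1+1/\kappa_0)S_0\}^{-1}(y-\mu_0)\big]^{-(\nu_0+1)/2}.\tag{1}
$$

Fix $\sigma\in(0,1)$. Let $G=\sum_i s_i\delta_{\xi_i}$, where the pairs $(s_i,\xi_i)$ form a Poisson process with intensity

$$
\rho(s)\,ds\,Q_0(d\xi),\qquad\rho(s)=\frac{\sigma s^{-1-\sigma}}{\Gamma(1-\sigma)},
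$$

and let $T=G(\Xi)$. Throughout the paper, $\tilde q$ is obtained by drawing $\tau$ from a probability density on $(0,\infty)$, and then drawing $G/\tau$ conditionally on $T=\tau$. By Theorem 12 of Gnedin and Pitman (2006), these are the Gibbs-type priors with discount $\sigma$ whose $\sigma$-diversity has a density.

Let $P_0$ be a probability measure on $\Xi$, and write $\varepsilon=1-\beta$. Independently for $i=1,\dots,n$, given $\tilde q$,

$$
J_i\sim\mathrm{Bern}(1-\varepsilon),\qquad\xi_i\mid J_i\sim J_i\tilde q+(1-J_i)P_0,\qquad Y_i\mid\xi_i\sim\mathcal K_{\xi_i}.
$$

Observation $i$ is an *outlier* if $J_i=0$, and $\bar M_n$ denotes the number of outliers. We write $\mathbb P_{n,\varepsilon}$ for the law of $Y_{1:n}$ with $\tilde q$ integrated out, and $\|\cdot\|$ for total variation distance, with values in $[0,1]$. The quantities $\sigma$, $Q_0$ and $P_0$ are fixed and known. Procedures may be randomized.

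**Definition 1.** The contaminant is *standard* if $P_0=\mathrm{NIW}(\mu_0,\kappa_1,\nu_1,S_1)$, where $d-1<\nu_1\le\nu_0$ and $(1+1/\kappa_1)S_1-S_0$ is positive definite. In this case we set $\alpha_0=\nu_0-d+1$ and $\alpha_1=\nu_1-d+1$.

By (1), $\alpha_0$ and $\alpha_1$ are the tail indices of $f_{Q_0}$ and $f_{P_0}$. The matrix condition holds whenever $S_1=S_0$. In particular, $P_0=Q_0$ is standard.

**Example 1 (contaminated Pitman-Yor mixture).** The Pitman-Yor process with strength $\vartheta>-\sigma$ arises when the density of $\tau$ is proportional to $\tau^{-\vartheta}$ times that of $T$ (Pitman, 2006). The simulations of Camerlenghi et al. (2021) use $\nu_0=\nu_1=d+3$ and $S_0=S_1$, with either $\kappa_1=\kappa_0$ or $\kappa_1<\kappa_0$. For fixed hyperparameters, both contaminants are standard.

## 3 Estimation, testing and identification of outliers

If the $J_i$ were observed, $\varepsilon$ could be estimated at rate $n^{-1/2}$, and one outlier would reveal the contamination. We first show that no design of the contaminant recovers either property.

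**Theorem 1.** *Let $P_0$ be any probability measure on $\Xi$. For all $\varepsilon\in(0,1)$ and $c>0$,*

$$
\|\mathbb P_{n,\varepsilon}-\mathbb P_{n,\varepsilon+c/\sqrt n}\|\to0,\qquad\|\mathbb P_{n,0}-\mathbb P_{n,c/n}\|\to0.
$$

*If $P_0$ has compact support in $\Xi$, then $\|\mathbb P_{n,\varepsilon}-\mathbb P_{n,\varepsilon+n^{-c}}\|\to0$ for all $\varepsilon\in[0,1)$ and $c>0$.*

The proof is in Section A.3 of the Appendix. Thus, if the means and covariances of the outliers are confined to a compact set, even $n^{0.99}$ outliers are asymptotically invisible. Standard contaminants do allow polynomial rates.

**Theorem 2.** *Let $P_0$ be standard, and put*

$$
\delta_n=n^{-\frac12+\frac{\sigma\alpha_1}{2(2\nu_0-\sigma\nu_1)}}.
$$

*(i) If $\varepsilon\in(0,1)$ and $t_n=o(\delta_n)$, then $\|\mathbb P_{n,\varepsilon}-\mathbb P_{n,\varepsilon+t_n}\|\to0$.*

*(ii) There is an estimator $\hat\varepsilon_n$, not depending on the law of $\tau$, such that $\hat\varepsilon_n-\varepsilon=O_P(\delta_n)$ under $\mathbb P_{n,\varepsilon}$ for every $\varepsilon\in(0,1)$.*

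The theorem also determines the spread of the posterior distribution.

**Corollary 1.** *Let $P_0$ be standard, let $\varepsilon$ be drawn independently of $\tilde q$ from a prior density on $(0,1)$, and let $L_n\to\infty$. Under the joint law of $\varepsilon$ and the data, a posterior draw $\varepsilon^*$ satisfies*

$$
\mathbb P\big(\delta_n/L_n\le|\varepsilon^*-\varepsilon|\le L_n\delta_n\big)\to1.
$$

*Moreover $n\hat\varepsilon_n-\bar M_n=O_P(n\delta_n)$, whereas every estimator $\hat M_n$ satisfies $\mathbb P(|\hat M_n-\bar M_n|\le n\delta_n/L_n)\to0$.*

These results are proved in Sections A.6 and A.7. We next consider the hypothesis $\beta=1$.

**Theorem 3.** *Let $P_0$ be standard. If $d=1$, put $\ell_n^{\rm det}=n^{\sigma\nu_1/\nu_0}$. If $d\ge2$, put*

$$
\ell_n^{\rm det}=\begin{cases}
n^{\sigma(2\nu_1-d+1)/(2\nu_0)}&\text{if }2\alpha_1>\alpha_0,\\
n^{\sigma/2}/\sqrt{\log n}&\text{if }2\alpha_1=\alpha_0,\\
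n^{\sigma\alpha_1/\alpha_0}&\text{if }2\alpha_1<\alpha_0.
\end{cases}
$$

*For $\varepsilon_n\in[0,1)$, the distance $\|\mathbb P_{n,0}-\mathbb P_{n,\varepsilon_n}\|$ tends to $0$ if $n\varepsilon_n/\ell_n^{\rm det}\to0$, and to $1$ if $n\varepsilon_n/\ell_n^{\rm det}\to\infty$.*

Below this threshold the power of any test is asymptotically equal to its size. This applies in particular to tests based on a spike and slab prior. The last task is to exhibit an outlier.

**Theorem 4.** *Let $P_0$ be standard, let $\varepsilon_n\in[0,1)$, and put $\ell_n^{\rm id}=n^{\sigma\alpha_1/\alpha_0}$.*

*(i) If $n\varepsilon_n/\ell_n^{\rm id}\to0$, every index $\hat\imath$ chosen from the data satisfies $\mathbb P(J_{\hat\imath}=0)\to0$.*

*(ii) If $n\varepsilon_n/\ell_n^{\rm id}\to\infty$, the observation farthest from $\mu_0$ is an outlier with probability tending to one.*

The proofs are in Sections A.8 and A.9. When $d\ge2$ and $2\alpha_1>\alpha_0$, the two thresholds differ by a power of $n$. Between them one can establish that outliers are present, but cannot name any of them.

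None of the exponents involves $\kappa_1$ or $S_1$. Spreading out a standard contaminant through these parameters therefore affects only constants. Lowering $\nu_1$, on the other hand, improves all three exponents.

**Example 2 (contaminated Pitman-Yor mixture, continued).** With the specification of Example 1,

$$
\delta_n=n^{-\frac12+\frac{2\sigma}{(2-\sigma)(d+3)}},\qquad\ell_n^{\rm det}=n^{\frac{\sigma(d+7)}{2(d+3)}},\qquad\ell_n^{\rm id}=n^\sigma.
$$

The tail indices equal $4$ in every dimension, yet estimation and testing become easier as $d$ grows. For $\sigma=1/2$ the orders are as follows.

| $d$ | Error in $\beta$ | Outliers needed for detection | Outliers needed for identification |
|---|---|---|---|
| 1 | $n^{-1/3}$ | $n^{1/2}$ | $n^{1/2}$ |
| 2 | $n^{-11/30}$ | $n^{9/20}$ | $n^{1/2}$ |
| 4 | $n^{-17/42}$ | $n^{11/28}$ | $n^{1/2}$ |

## 4 An estimator based on thin tubes

After an affine change of variables, we assume from now on that $\mu_0=0$ and $S_0=I$. For a unit vector $e$ and $r\ge1$, define the *tube*

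$$
A(e,r)=\{se+z:\ r\le s\le2r,\ z\perp e,\ |z|\le1\}.
$$

At distance $R$ from the origin there is room for about $R^{d-1}$ disjoint tubes. The next lemma calibrates them, and shows that a component of the mixture rarely charges many of them.

**Lemma 1.** *Let $P_0$ be standard. There is a constant $C_0$ such that, for every large $R$, there are $N\asymp R^{d-1}$ disjoint tubes $A_1,\dots,A_N\subset\{R/C_0\le|y|\le C_0R\}$ and numbers $c_j\in[1/C_0,C_0]$ with*

$$
c_jf_{P_0}(A_j)=R^{-\nu_1},\qquad c_j^\sigma\int\mathcal K_\xi(A_j)^\sigma Q_0(d\xi)=R^{-\nu_0}.\tag{2}
$$

*If $A'$ is any of the tubes associated with a radius $R'\ge R$, then*

$$
\sum_{j=1}^N\int\{\mathcal K_\xi(A_j)\mathcal K_\xi(A')\}^{\sigma/2}Q_0(d\xi)\le C_0R'^{-\nu_0}.\tag{3}
$$

Draw an independent $n'\sim\mathrm{Poisson}(n/2)$, and let $n_j$ be the number of the first $\min(n,n')$ observations that fall in $A_j$. For $0<\lambda\le\lambda_0:=1/(4C_0)$, define

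$$
\bar X(\lambda)=\frac1N\sum_{j=1}^N(1-\lambda c_j)^{n_j},\qquad
\hat\varepsilon(R,\lambda)=\frac{2R^{\nu_1}}{(2-2^\sigma)n\lambda}\big\{2^\sigma\log\bar X(\lambda)-\log\bar X(2\lambda)\big\}.\tag{4}
$$

Up to fluctuations, $\log\bar X(\lambda)$ is the sum of a term proportional to $\lambda$, due to the contaminant, and a term proportional to $\lambda^\sigma$, due to $\tilde q$. The contrast in (4) removes the second term, whose coefficient is unknown. Jacod and Todorov (2014) use a similar cancellation to remove stable jumps from volatility estimates.

**Proposition 1.** *Let $P_0$ be standard. Let $R$, $\lambda\le\lambda_0$ and $\varepsilon\in[0,1)$ depend on $n$, with $R\ge n^c$ for some $c>0$. Suppose that*

$$
B=(n\lambda)^\sigma R^{-\nu_0}+n\varepsilon\lambda^2R^{-\nu_1}
$$

*is bounded. Then, under $\mathbb P_{n,\varepsilon}$,*

$$
\hat\varepsilon(R,\lambda)-\varepsilon=O_P\big(R^{\nu_1-(d-1)/2}\sqrt B/(n\lambda)\big).
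$$

Sections A.4 and A.5 contain the proofs.

## 5 Discussion

Our lower bounds hold when the model is correct and all its hyperparameters are known. They cannot be circumvented by a better algorithm or a different loss function. Changing the contaminant can improve the exponents, but by Theorem 1 it never gives the parametric rate. For standard contaminants the losses are mild when $\sigma$ is small, and grow with $\sigma$.

The upper bounds use the value of $\sigma$ and concern a mixing measure drawn from the prior. They are not guarantees for an arbitrary fixed mixture, and we have not studied adaptation to $\sigma$. We also leave open the case $\sigma\le0$, which includes the Dirichlet process, and the exact rates for contaminants that are not standard.

## References

Camerlenghi, F., Corradin, R. and Ongaro, A. (2021). Contaminated Gibbs-type priors. arXiv:2108.11997. A later version appeared in *Bayesian Analysis*.

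De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* 37, 212–229.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Doss, H. and Sellke, T. (1982). The tails of probabilities chosen from a Dirichlet prior. *Ann. Statist.* 10, 1302–1305.

Gadat, S., Kahn, J., Marteau, C. and Maugis-Rabusseau, C. (2016). Parameter recovery in two-component contamination mixtures: the $\mathbb L^2$ strategy. arXiv:1604.00306.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138, 5674–5685.

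Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42, 1029–1069.

Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12, 351–357.

Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Statist.* 41, 1167–1194.

Palacios Ramírez, V., de Carvalho, M. and Gutiérrez Inostroza, L. (2022). Heavy-tailed NGG mixture models. arXiv:2211.00867.

Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78, 869–893.

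Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* 92, 21–39.

Pitman, J. (2006). *Combinatorial Stochastic Processes.* Springer.

## A Proofs

Positive constants $c,C$ may change from line to line. They never depend on $n$, on a cell index or on a radius.

### A.1 Preliminaries

**Conditioning on the total mass.** Write $h(x)=x^{-\sigma}$ for $x>0$ and $h(x)=0$ otherwise. Let $\xi_*\sim Q_0$ be independent of $G$. Since $\sum_is_i/T=1$, the Mecke formula gives

$$
\mathbb E\,\Phi(G)=\mathbb E\int_0^\infty\frac s{T+s}\,\Phi(G+s\delta_{\xi_*})\rho(s)\,ds
$$

for bounded measurable $\Phi$. Substituting $\tau=T+s$, we obtain the size-biased representation of Perman, Pitman and Yor (1992):

$$
\mathbb E[\Phi(G)\mid T=\tau]=\frac{\mathbb E\big[h(\tau-T)\,\Phi(G+(\tau-T)_+\delta_{\xi_*})\big]}{\mathbb E\,h(\tau-T)}.\tag{5}
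$$

We use this version for all $\tau$. Recall that $T$ has a bounded density, which is positive on $(0,\infty)$. Recall also that $\mathbb E\exp(-\int g\,dG)=\exp(-\int g^\sigma dQ_0)$ for $g\ge0$. Hence $\int g\,dG$ has the law of $(\int g^\sigma dQ_0)^{1/\sigma}T$.

**Cells.** Identify $(\mu,\Sigma)$ with the map $y\mapsto\mu+Ly$, where $L$ is the Cholesky factor of $\Sigma$. Then $\Xi$ is a Lie group of dimension $D=d(d+3)/2$, with the entries of $(\mu,L)$ as coordinates. The law $\mathcal K_{g\xi}$ is the image of $\mathcal K_\xi$ under $g$. A left Haar measure is $\Lambda(d\xi)=|\Sigma|^{-(d+2)/2}d\mu\,d\Sigma$, and

$$
\frac{dQ_0}{d\Lambda}\propto\Delta^{-\nu_0}e^{-H},\qquad\Delta=|\Sigma|^{1/2},\qquad H=\tfrac12\big(\operatorname{tr}\Sigma^{-1}+\kappa_0\mu^\top\Sigma^{-1}\mu\big).
$$

We have $\Delta(g\xi)=\Delta(g)\Delta(\xi)$ and, with the Frobenius norm,

$$
2H(g\xi)=|L_\xi^{-1}L_g^{-1}|^2+\kappa_0|L_\xi^{-1}(L_g^{-1}\mu_g+\mu_\xi)|^2.
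$$

Given $a>1$, every small enough closed cube $F$ centred at the identity therefore satisfies

$$
H(g)/a-C\le H(g\xi)\le aH(g)+C,\qquad g\in\Xi,\ \xi\in F.\tag{6}
$$

We also take $F$ so small that the eigenvalues of $\Sigma$ lie in $[0.9,1.1]$ on $F$. Then, for every partial derivative $\partial$ in $\xi$ of any order, including order zero,

$$
\int\frac{\max_{\xi\in F}|\partial\mathcal K_\xi(y)|^2}{\min_{\xi\in F}\mathcal K_\xi(y)}\,dy<\infty.\tag{7}
$$

Choose a symmetric open neighbourhood $O$ of the identity with $OO\subset F$, and a maximal family of disjoint translates $g_jO$. By maximality, the *cells* $F_j=g_jF$ cover $\Xi$. If $\xi\in F_j$, then $g_jO\subset\xi F^{-1}O$. Comparing Haar measures shows that the cells have bounded overlap, and that each compact set meets finitely many of them.

Write $P_0=\sum_jP^j$, with $P^j$ carried by $F_j$. Let $U_j$ be the image under $g_j$ of the uniform law on $F$. With $\Delta_j=\Delta(g_j)$ and $H_j=H(g_j)$, put

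$$
p_j=P^j(\Xi),\qquad q_j=\Delta_j^{-\nu_0}e^{-aH_j},\qquad\underline{\mathcal K}_j=\min_{\xi\in F_j}\mathcal K_\xi.
$$

By (6) and bounded overlap,

$$
Q_0\ge c\sum_jq_jU_j,\qquad\text{and hence}\qquad\sum_jq_j<\infty.\tag{8}
$$

**Lemma 2.** *Fix an integer $M\ge1$. For every $j$ and every integer $k\ge1$, the cell $F_j$ contains at most $Ck^D$ disjoint sets, called boxes, each of $U_j$-measure at least $ck^{-D}$, with the following property. For any choice of one point $\xi_i$ in each box, there are real weights $\omega_i$, continuous in the points, such that*

$$
\sum_i\omega_i=p_j,\qquad\sum_i|\omega_i|\le Cp_j,\qquad\int\frac{(f_{P^j}-\sum_i\omega_i\mathcal K_{\xi_i})^2}{\underline{\mathcal K}_j}\le Cp_j^2k^{-2M}.
$$

*Moreover, $\int f_{P^j}^2/\underline{\mathcal K}_j\le Cp_j^2$.*

*Proof.* The integrals are invariant under affine changes of variable, so we may assume that $g_j$ is the identity. The last claim then follows from (7).

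Choose interior points of the unit cube at which interpolation by polynomials of degree less than $M$ is uniquely solvable. The interpolation matrix keeps a bounded inverse when these points move in sufficiently small disjoint cubes. Hence, for any finite measure $\pi$ on the unit cube and any choice of one point in each small cube, there is a signed measure on the chosen points that has the same moments of degree less than $M$ as $\pi$. Its total variation is at most $C$ times the mass of $\pi$.

Cut $F$ into $k^D$ equal cubes. In each of them, apply a rescaled copy of this construction to the corresponding part of $P^j$. Taylor's formula gives

$$
\Big|f_{P^j}-\sum_i\omega_i\mathcal K_{\xi_i}\Big|\le Cp_jk^{-M}\max_{\partial\text{ of order }M}\ \max_{\xi\in F}|\partial\mathcal K_\xi|,
$$

and (7) concludes the proof. ∎

### A.2 A general lower bound

**Proposition 2.** *Let $P_0$ be any probability measure on $\Xi$, fix $\eta\in(0,1)$, and let $0\le\varepsilon\le\varepsilon'$ depend on $n$ and stay bounded away from one. Put*

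$$
v_j=\frac{\varepsilon'p_j}n+n^{\sigma-2}q_j,\qquad
\mathcal I_n=\sum_j\frac{p_j^2}{\max\{v_j,\ v_j^\eta q_j^{2(1-\eta)/\sigma}\}}.
$$

*If $(\varepsilon'-\varepsilon)^2\mathcal I_n\to0$, then $\|\mathbb P_{n,\varepsilon}-\mathbb P_{n,\varepsilon'}\|\to0$.*

*Proof.* We use three standard facts about the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$. It dominates the squared total variation distance. It is subadditive over products. For Poisson processes with intensities $\psi$ and $\psi'$, it is at most $\int(\sqrt\psi-\sqrt{\psi'})^2\le\int(\psi-\psi')^2/\psi'$.

*Step 1: reduction to a point process.* The sum $\mathcal I_n$ is bounded away from zero, so $\varepsilon'-\varepsilon\to0$. Since $\tau$ has a density, the total variation distance between the laws of $\tau/(1-\varepsilon)$ and $\tau/(1-\varepsilon')$ tends to zero. These laws are also tight in $(0,\infty)$. It therefore suffices to compare the two models given a common value $u$ of these variables, uniformly for $u$ in a compact subset of $(0,\infty)$. All bounds below have this uniformity.

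Put $m=2n/u$, $\gamma=\varepsilon u$, $\gamma'=\varepsilon'u$ and $t=\gamma'-\gamma$, so that $t^2\mathcal I_n\to0$. In the first model, $u$ times the mixing measure is $G+\gamma P_0$ conditioned to have total mass $u$. The Cox process with intensity $mf_{G+\gamma P_0}$ then has a Poisson$(2n)$ number of points. Choosing $n$ of them in random order produces the sample, except on an event of vanishing probability. The same holds in the second model, so it suffices to compare the two conditioned Cox processes.

We first drop the conditioning. Let $\mathcal Y$ be the Cox process with intensity $mf_{G+\gamma P_0}$, and let $V=T+\gamma$. Define $(\mathcal Y',V')$ in the same way with $\gamma'$. Steps 2 and 3 construct a coupling such that

$$
\mathbb P(\mathcal Y\ne\mathcal Y')\to0,\qquad V'-V=o_P(n^{-1/2}).\tag{9}
$$

*Step 2: selecting atoms.* Put $w_j=q_j^{2/\sigma}/v_j$, so that

$$
\mathcal I_n=\sum_j\frac{p_j^2}{v_j}\min(1,w_j^{\eta-1}).
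$$

If $w_j>1$, then $q_j>n^{-\sigma}$. By (8), there are finitely many such $j$. Fix an integer $M\ge(D+1)/(\sigma\eta)$, and for these $j$ define

$$
k_j=\lceil w_j^{1/(2M)}\rceil,\qquad\bar s_j=(q_jk_j^{-D-1})^{1/\sigma}.
$$

Then

$$
k_j^{-2M}\le1/w_j,\qquad\bar s_j^{-2}\le Cq_j^{-2/\sigma}w_j^\eta=Cw_j^{\eta-1}/v_j.\tag{10}
$$

Let $\varphi$ be a probability density supported on $[1,2]$ with $\sqrt\varphi$ Lipschitz on $\mathbb R$. Put $\varphi_j(s)=\varphi(s/\bar s_j)/\bar s_j$. Since $\rho\ge c\bar s_j^{-\sigma}\varphi_j$, inequality (8) gives

$$
\tfrac12\rho\otimes Q_0\ge c\sum_{j:w_j>1}k_j^{D+1}\varphi_j\otimes U_j.
$$

The atoms of $G$ can thus be written as a superposition of independent Poisson processes: a process $\Pi_j$ with intensity $ck_j^{D+1}\varphi_j\otimes U_j$ for each $j$ with $w_j>1$, a process $\Pi_*$ with intensity $\frac12\rho\otimes Q_0$, and a remainder.

Call $j$ *active* if $w_j>1$ and every box of Lemma 2, with $k=k_j$, contains the location of an atom of $\Pi_j$. The number of such atoms in a box is Poisson with mean at least $ck_j$. Since $k^De^{-ck}\le Ck^{-2M}$, for every $j$ we have

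$$
\pi_j:=\mathbb P(j\text{ is not active})\le C\min(1,1/w_j).\tag{11}
$$

In each box of each active cell, *select* one atom of $\Pi_j$ by a rule that uses only the locations. Denote the selected atoms by $(x_i,\xi_i)$, and let $\omega_i$ be their weights from Lemma 2.

To generate $\mathcal Y$, let each atom $(s,\xi)$ emit a Poisson$(ms)$ number of points from $\mathcal K_\xi$, and add a Poisson process with intensity $m\gamma f_{P_0}$. Call an atom of $\Pi_*$ *lone* if it emits exactly one point. By the marking theorem, the lone atoms and their points are independent of everything else. Since $\int mse^{-ms}\rho(s)\,ds=\sigma m^\sigma$, these points form a Poisson process with intensity $\frac\sigma2m^\sigma f_{Q_0}$. The total weight $W$ of the lone atoms satisfies

$$
\operatorname{Var}W=\tfrac12\int s^2\,mse^{-ms}\rho(s)\,ds=O(n^{\sigma-2})=o(1/n).\tag{12}
$$

*Step 3: the coupling.* Let $\mathcal G$ record the locations in each $\Pi_j$, together with all atoms that are neither selected nor lone and the points they emit. We use the same $\mathcal G$ in both models. Given $\mathcal G$, the selected weights are independent, with density $\varphi_j$ in cell $j$. Given also these weights, the remaining points of $\mathcal Y$ form a Poisson process with intensity

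$$
\psi=m\sum_ix_i\mathcal K_{\xi_i}+\tfrac\sigma2m^\sigma f_{Q_0}+m\gamma f_{P_0}.
$$

Let $x_i'$ and $\psi'$ be the corresponding objects in the second model.

The squared Hellinger distance between $\varphi_j$ and its translate by $z$ is at most $Cz^2/\bar s_j^2$. By Lemma 2 and (10), we can therefore couple the weights so that $x_i'=x_i-t\omega_i$ for all $i$, except with probability at most

$$
\Big(Ct^2\sum_{j:w_j>1}p_j^2/\bar s_j^2\Big)^{1/2}\le C(t^2\mathcal I_n)^{1/2}\to0.
$$

On this event $\psi'-\psi=mt\sum_j\mathcal E_j$. Here $\mathcal E_j=f_{P^j}-\sum_i\omega_i\mathcal K_{\xi_i}$, where the sum runs over the atoms selected from $\Pi_j$ and is empty if $j$ is not active. By (8), we also have $\psi'\ge cm^2\sum_jv_j\underline{\mathcal K}_j$. The Cauchy–Schwarz inequality gives

$$
\int\frac{(\psi'-\psi)^2}{\psi'}\le Ct^2\sum_j\frac1{v_j}\int\frac{\mathcal E_j^2}{\underline{\mathcal K}_j}.
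$$

By Lemma 2, (10) and (11), the right-hand side has expectation at most

$$
Ct^2\sum_j\frac{p_j^2}{v_j}\min(1,1/w_j)\le Ct^2\mathcal I_n\to0.
$$

So the remaining points can be coupled to agree with probability tending to one. This proves the first half of (9).

Complete each model by drawing $W$, respectively $W'$, from its conditional law. When the coupling of the weights succeeds,

$$
V'-V=W'-W+t\sum_{j\text{ not active}}p_j.
$$

The variables $W$ and $W'$ have the same law, so $W'-W=o_P(n^{-1/2})$ by (12). Since $\sum_jv_j\le C/n$, the last term has expectation

$$
t\sum_jp_j\pi_j\le t\Big(\sum_j\frac{p_j^2\pi_j}{v_j}\Big)^{1/2}\Big(\sum_jv_j\Big)^{1/2}\le C\Big(\frac{t^2\mathcal I_n}n\Big)^{1/2}=o(n^{-1/2}).
$$

This proves (9).

*Step 4: restoring the conditioning.* By (5), the first conditioned process has the law of $\mathcal Y+\mathcal Y_*$ under the probability with density $h(u-V)/\mathbb Eh(u-V)$. Here $\mathcal Y_*$ is conditionally Poisson with intensity $m(u-V)_+\mathcal K_{\xi_*}$. Represent the second process in the same way, using the same $\xi_*$.

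We have $u-V=(1-\varepsilon)u-T$, where $(1-\varepsilon)u$ stays in a compact subset of $(0,\infty)$. As $T$ has a bounded positive density, $1/|u-V|$ is tight and $\mathbb Eh(u-V)$ is bounded away from zero. For the same reason, $h(u-V)$ is bounded in $L^p$ for $1<p<1/\sigma$. These statements also hold for $V'$. By (9) and uniform integrability, the $L^1$ distance between the two densities tends to zero.

Finally,

$$
m\Big(\sqrt{(u-V)_+}-\sqrt{(u-V')_+}\Big)^2\le\frac{m(V-V')^2}{|u-V|}=o_P(1).
$$

Hence $\mathcal Y_*$ and $\mathcal Y_*'$ can be coupled to agree with probability tending to one. By uniform integrability, the event that $\mathcal Y+\mathcal Y_*\ne\mathcal Y'+\mathcal Y_*'$ still has vanishing probability after the change of measure. Together with the $L^1$ convergence above, this proves the proposition. ∎

### A.3 Proof of Theorem 1

Since $v_j\ge n^{-2}q_j$, each fixed term of $\mathcal I_n$ is $O(n^{2\eta})$. The $j$th term is also at most $np_j/\varepsilon'$.

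In the first two claims, $(\varepsilon'-\varepsilon)^2\le C\varepsilon'/n$. Take $\eta<1/2$. Then the $j$th term of $(\varepsilon'-\varepsilon)^2\mathcal I_n$ tends to zero and is at most $Cp_j$. Dominated convergence and Proposition 2 give both claims.

If $P_0$ has compact support, only finitely many $p_j$ are nonzero, so $\mathcal I_n=O(n^{2\eta})$. Taking $\eta<c$ gives the last claim. ∎

### A.4 Proof of Lemma 1

Write $|y|_\Sigma^2=y^\top\Sigma^{-1}y$. For $y\in A(e,r)$, the triangle inequality gives

$$
r^2|e|_\Sigma^2\le3\big(|y-\mu|_\Sigma^2+|\mu|_\Sigma^2+\operatorname{tr}\Sigma^{-1}\big).
$$

The Chernoff bound for a chi-squared variable gives $\mathcal K_\xi(A)\le2^{d/2}\exp(-\frac14\inf_{y\in A}|y-\mu|_\Sigma^2)$. For $0<\theta\le\sigma/8$ it follows that

$$
\mathcal K_\xi(A(e,r))^{\sigma/2}\le C\exp\big\{-\theta r^2|e|_\Sigma^2/3+\theta|\mu|_\Sigma^2+\theta\operatorname{tr}\Sigma^{-1}\big\}.
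$$

For small $\theta$, the measure $\exp\{2\theta(|\mu|_\Sigma^2+\operatorname{tr}\Sigma^{-1})\}Q_0$ is a multiple of $\mathrm{NIW}(0,\kappa_0-4\theta,\nu_0,(1-4\theta)I)$. Let $\phi$ be the angle between $e$ and $e'$. The Laplace transform of the Wishart law yields

$$
\begin{aligned}
\int\{\mathcal K_\xi(A(e,r))\,\mathcal K_\xi(A(e',r'))\}^{\sigma/2}dQ_0
&\le C\det\{I+c(r^2ee^\top+r'^2e'e'^\top)\}^{-\nu_0/2}\\
&\le Cr'^{-\nu_0}(1+r\sin\phi)^{-\nu_0},
\end{aligned}\tag{13}
$$

because the determinant equals $1+cr^2+cr'^2+c^2r^2r'^2\sin^2\phi$.

Put

$$
\Psi_1(e,r)=f_{P_0}(A(e,r)),\qquad\Psi_0(e,r)=\int\mathcal K_\xi(A(e,r))^\sigma dQ_0.
$$

By (1), $\Psi_1\asymp r^{-\nu_1}$ and $\Psi_0\ge f_{Q_0}(A(e,r))\ge cr^{-\nu_0}$. By (13), $\Psi_0\le Cr^{-\nu_0}$.

The ratio $\Psi_1^\sigma/\Psi_0$ is continuous in $r$ and of order $r^{\nu_0-\sigma\nu_1}$, where the exponent is positive. For large $R$ and every $e$, there is therefore an $r_e\asymp R$ at which the ratio equals $R^{\nu_0-\sigma\nu_1}$. The tube $A(e,r_e)$ and the number $R^{-\nu_1}/\Psi_1(e,r_e)\asymp1$ satisfy both identities in (2).

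Choose $N\asymp R^{d-1}$ directions within angle $\pi/4$ of the first coordinate vector, with mutual angles at least $C/R$. If $d=1$, choose one direction. Points of $A(e,r)$ make an angle at most $1/r$ with $e$, so the tubes are disjoint when $C$ is large.

At most $C2^{i(d-1)}$ of these directions lie within angle $2^i/R$ of a given direction, and all angles that occur in (3) are at most $\pi/2$. Since $\nu_0>d-1$, summing (13) gives (3). ∎

### A.5 Proof of Proposition 1

*Reduction.* By dominated convergence, it suffices to argue for each fixed $\tau$. Constants may now depend on $\tau$. Except on an event of vanishing probability, the retained observations form a Cox process with intensity

$$
xf_G+\tfrac12n\varepsilon f_{P_0},\qquad x=\frac{n(1-\varepsilon)}{2\tau}\le Cn,\tag{14}
$$

where $G$ is conditioned on $T=\tau$. By (5), this conditioning amounts to a change of measure whose density does not depend on $n$, together with one extra Gaussian component. With probability tending to one, that component emits no point of norm above $n^c/C_0$. It therefore suffices to prove statements in probability about the tubes for the model (14) with $G$ unconditioned.

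*Moments.* In that model, for measurable $0\le g\le1$, the product over the points $y$ of the process satisfies

$$
\mathbb E\prod_y\{1-g(y)\}=\exp\Big\{-\tfrac12n\varepsilon\int gf_{P_0}-x^\sigma\int\Big(\int g\,\mathcal K_\xi\Big)^\sigma dQ_0\Big\}.\tag{15}
$$

Let $X_j=(1-\lambda c_j)^{n_j}$. By (2), for every $j$,

$$
\log\mathbb EX_j=-\tfrac12n\varepsilon\lambda R^{-\nu_1}-(\lambda x)^\sigma R^{-\nu_0}.
$$

Put $Z_j=X_j/\mathbb EX_j$, and let $\bar Z(\lambda)$ be the average of the $Z_j$. Substitution in (4) gives the exact identity

$$
\hat\varepsilon(R,\lambda)-\varepsilon=\frac{2R^{\nu_1}}{(2-2^\sigma)n\lambda}\big\{2^\sigma\log\bar Z(\lambda)-\log\bar Z(2\lambda)\big\}.\tag{16}
$$

The following bounds hold for both $\lambda$ and $2\lambda$. Applying (15) with $g=\lambda c_j(2-\lambda c_j)1_{A_j}$ gives $\log\mathbb EZ_j^2\le CB$. For disjoint tubes, (15) and the inequality $0\le s^\sigma+s'^\sigma-(s+s')^\sigma\le(ss')^{\sigma/2}$ give

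$$
0\le\log\mathbb EZ_jZ_k\le C(n\lambda)^\sigma\int\{\mathcal K_\xi(A_j)\mathcal K_\xi(A_k)\}^{\sigma/2}dQ_0.\tag{17}
$$

By (3), all these logarithms are bounded. Each covariance is thus at most a constant times the corresponding logarithm, and (3) yields

$$
\operatorname{Var}\bar Z\le CB/N.\tag{18}
$$

*Conclusion.* If $B/N\to0$, then (18) gives $\log\bar Z=O_P(\sqrt{B/N})$, and the result follows from (16). Passing to subsequences, the only other case is $d=N=1$ with $B$ bounded away from zero. It then suffices to show that $1/Z_1$ is tight. Given $G$, the count $n_1$ is Poisson, so

$$
\mathbb E[1/Z_1\mid G]\le\exp\{CB+2\lambda c_1xf_G(A_1)\}.
$$

The variable $\lambda c_1xf_G(A_1)$ has the law of $\lambda xR^{-\nu_0/\sigma}T$, which is tight. ∎

### A.6 Proof of Theorem 2

We first evaluate the sum in Proposition 2.

**Lemma 3.** *If $P_0$ is standard, Proposition 2 holds with $\mathcal I_n$ replaced by*

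$$
\mathcal I_n^*=\sum_{r=1,2,4,\dots}\frac{r^{d-1-2\nu_1}}{\max\{v(r),\ v(r)^\eta r^{-2(1-\eta)\nu_0/\sigma}\}},\qquad v(r)=\frac{\varepsilon'r^{-\nu_1}}n+n^{\sigma-2}r^{-\nu_0}.
$$

*Proof.* The law of the data depends on $P_0$ only through $f_{P_0}$. By (1), we may increase $\kappa_1$ while keeping $(1+1/\kappa_1)S_1$ fixed. By Definition 1, we may thus assume that $\kappa_1\ge b\kappa_0$ and $S_1\succeq bI$ for some $b>1$. Then $dP_0/d\Lambda\le C\Delta^{-\nu_1}e^{-bH}$.

Choose $a$ in (6) with $a^2<b$, and put $\theta=b/a-a>0$. Define $r_j=q_j^{-1/\nu_0}=\Delta_je^{aH_j/\nu_0}$, which is bounded away from zero by (8). Since $\nu_1\le\nu_0$,

$$
p_j\le C\Delta_j^{-\nu_1}e^{-bH_j/a}\le Cr_j^{-\nu_1}e^{-\theta H_j}.
$$

Write the $j$th term of $\mathcal I_n$ as $\Theta(p_j,q_j)$. As functions of $p$, $\Theta/p$ is nondecreasing and $\Theta/p^2$ is nonincreasing. Hence

$$
\Theta(p_j,q_j)\le Ce^{-\theta H_j}\Theta(r_j^{-\nu_1},r_j^{-\nu_0}).
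$$

The bound $\mathcal I_n\le C\mathcal I_n^*$ will therefore follow from

$$
\sum_{j:\,r\le r_j<2r}e^{-\theta H_j}\le Cr^{d-1}.\tag{19}
$$

For $\theta'>0$, the measure $\Delta^{-d}e^{-\theta'H}\Lambda$ is a multiple of a normal-inverse-Wishart law with $d$ degrees of freedom. Under that law, Bartlett's decomposition writes $1/\Delta$ as a multiple of a product of independent chi variables $\chi_1\cdots\chi_d$. The density of $\chi_1$ is bounded, and $\mathbb E\chi_i^{-1}<\infty$ for $i\ge2$. So $\Delta\ge z$ has probability at most $C/z$, and

$$
\int_{z\le\Delta\le2z}e^{-\theta'H}d\Lambda\le Cz^{d-1},\qquad z>0.
$$

By (6) and bounded overlap, the sum of $e^{-\theta H_j/2}$ over the cells with $\Delta_j\asymp z$ is then at most $Cz^{d-1}$. In (19), the cells with $i\le H_j<i+1$ have $\Delta_j\asymp re^{-ai/\nu_0}$. They contribute at most $Ce^{-\theta i/2}r^{d-1}$, and summing over $i\ge0$ proves (19). ∎

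From now on, fix $\eta<1-\sigma$, so that $2(1-\eta)\nu_0/\sigma>2\nu_1$. Put $R_*=n^{\sigma/(2\nu_0-\sigma\nu_1)}$. Then

$$
R_*^{-\nu_1}/n=R_*^{-2\nu_0/\sigma},\qquad nR_*^{-\alpha_1}=\delta_n^{-2}.
$$

(i) We have $v(r)\ge cr^{-\nu_1}/n$. For $r\le R_*$, use the second entry of the maximum in $\mathcal I_n^*$. The resulting bounds increase geometrically in $r$, and are of order $nR_*^{-\alpha_1}$ at $r=R_*$. For $r>R_*$, the first entry gives the geometrically decreasing bounds $Cnr^{-\alpha_1}$. Thus $\mathcal I_n^*\le C\delta_n^{-2}$, and Lemma 3 applies.

(ii) Apply Proposition 1 with $R=R_*$ and $\lambda=R_*^{\nu_0/\sigma}/n=R_*^{\nu_1-\nu_0/\sigma}$, which tends to zero. Then $B=1+\varepsilon$, and the error is of order $R_*^{\nu_1-(d-1)/2-\nu_0/\sigma}=\delta_n$. ∎

### A.7 Proof of Corollary 1

The pairs $(\varepsilon,Y_{1:n})$ and $(\varepsilon^*,Y_{1:n})$ have the same law. By Theorem 2(ii) and dominated convergence, both $\varepsilon$ and $\varepsilon^*$ are within $O_P(\delta_n)$ of $\hat\varepsilon_n$. This gives the upper bound.

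For the lower bound, let $\tilde\varepsilon_n$ be any estimator and let $0<t_n=o(\delta_n)$. Put $g_n(\varepsilon)=\mathbb P_{n,\varepsilon}(|\tilde\varepsilon_n-\varepsilon|\le t_n)$ on $(0,1)$, and $g_n=0$ elsewhere. The events $\{|\tilde\varepsilon_n-\varepsilon-3it_n|\le t_n\}$ are disjoint for different integers $i$. For fixed $\varepsilon$ and $k$, Theorem 2(i) therefore gives

$$
\sum_{i=0}^{k-1}g_n(\varepsilon+3it_n)\le1+o(1).
$$

Integrate against the prior density and use the continuity of translations in $L^1$. We obtain $\limsup\mathbb P(|\tilde\varepsilon_n-\varepsilon|\le t_n)\le1/k$ for every $k$, so this probability tends to zero. The posterior draw $\varepsilon^*$ is one such estimator.

The claims about $\bar M_n$ follow because $\bar M_n/n-\varepsilon=O_P(n^{-1/2})$ and $n^{-1/2}=o(\delta_n)$. ∎

### A.8 Proof of Theorem 3

Put $\ell=n\varepsilon_n$, $R_0=n^{\sigma/\nu_0}$ and $R_1=n^{\sigma/\alpha_0}$. Then $R_0\le R_1$, with equality if $d=1$. Define

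$$
\ell(r)=n^{\sigma/2}r^{\alpha_1-\alpha_0/2},\qquad\text{so that}\qquad\ell(R_0)=R_0^{\nu_1-(d-1)/2},\quad\ell(R_1)=R_1^{\alpha_1}.
$$

Call the case $d\ge2$, $2\alpha_1=\alpha_0$ *critical*. Outside it, $\ell_n^{\rm det}=\min\{\ell(R_0),\ell(R_1)\}$. In the critical case, $\ell(r)=n^{\sigma/2}$ for all $r$.

*Lower bound.* Apply Lemma 3 with $\varepsilon=0$ and $\varepsilon'=\varepsilon_n$. We split the sum into three ranges.

- For $r\le R_0$, use $v(r)\ge n^{\sigma-2}r^{-\nu_0}$ in the second entry of the maximum. The resulting bounds increase geometrically, and $n^{\sigma-2}R_0^{-\nu_0}=R_0^{-2\nu_0/\sigma}=n^{-2}$.
- For $R_0<r\le R_1$, use the same inequality in the first entry.
- For $r>R_1$, use $v(r)\ge\varepsilon_nr^{-\nu_1}/n$ in the first entry.

With the sum taken over powers of two, this gives

$$
\varepsilon_n^2\mathcal I_n^*\le C\Big\{\frac{\ell^2}{\ell(R_0)^2}+\sum_{R_0<r\le R_1}\frac{\ell^2}{\ell(r)^2}+\frac\ell{\ell(R_1)}\Big\}
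\le C\Big\{\Big(\frac\ell{\ell_n^{\rm det}}\Big)^2+\frac\ell{\ell_n^{\rm det}}\Big\}.
$$

Indeed, the middle sum is geometric or empty outside the critical case, and has $O(\log n)$ equal terms in that case. The first claim follows.

*Upper bound.* Fix $R\in\{R_0,R_1\}$, and suppose that $\ell/\ell(R)\to\infty$. Passing to subsequences, we may assume that $\ell R^{-\nu_1}$ either diverges or is bounded.

If it diverges, the count $n_1$ tends to infinity in probability under $\mathbb P_{n,\varepsilon_n}$, because of the outliers alone. Under $\mathbb P_{n,0}$ it is tight, since in (14) its conditional mean has the law of $xR^{-\nu_0/\sigma}T/c_1\le CT$. So the two laws separate.

If it is bounded, Proposition 1 applies with $\lambda=\lambda_0$. Since $R^{\alpha_1}\le\ell(R)$ for both radii, under $\mathbb P_{n,\varepsilon_n}$ we have

$$
n\hat\varepsilon(R,\lambda_0)-\ell=O_P\big(\ell(R)+\sqrt{\ell R^{\alpha_1}}\big)=o_P(\ell).
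$$

Under $\mathbb P_{n,0}$ we have $n\hat\varepsilon(R,\lambda_0)=O_P(\ell(R))=o_P(\ell)$. The laws separate again, and the theorem is proved outside the critical case.

*The critical case.* By the preceding argument we may assume that $\ell=O(n^{\sigma/2})$. The next estimates hold for this $\ell$ and for $\ell=0$. We work in the unconditioned model (14), with $\lambda=\lambda_0$ or $2\lambda_0$.

Take a geometric progression of radii in $[R_0,R_1]$ with ratio $2C_0^2$. It has $L\asymp\log n$ terms, and tubes belonging to different radii are disjoint. For each of these radii, $R^{\nu_0-\nu_1}\le R_1^{\alpha_0/2}=n^{\sigma/2}$. Hence $B\le Cn^\sigma R^{-\nu_0}\le C$. For two radii $R\le R'$, (3), (17) and (18) give

$$
\operatorname{Cov}\big(R^{\nu_1}\bar Z_R,\ R'^{\nu_1}\bar Z_{R'}\big)\le C(RR')^{\nu_1}\frac{n^\sigma R'^{-\nu_0}}{R^{d-1}}=Cn^\sigma(R/R')^{\alpha_1}.
$$

The average of $R^{\nu_1}(\bar Z_R-1)$ over the radii thus has mean zero and variance $O(n^\sigma/L)$.

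By (18), $\sum_R\operatorname{Var}\bar Z_R\to0$. With probability tending to one, we therefore have $|\log\bar Z_R-(\bar Z_R-1)|\le(\bar Z_R-1)^2$ for all radii. Since $2\nu_1=\nu_0+d-1>\nu_0$,

$$
\mathbb E\,R^{\nu_1}(\bar Z_R-1)^2\le Cn^\sigma R_0^{-\nu_1}=o\big(n^{\sigma/2}/\sqrt{\log n}\big).
$$

By (16), the average of $n\hat\varepsilon(R,\lambda_0)$ over the radii equals $\ell+O_P(n^{\sigma/2}/\sqrt{\log n})$. It separates the two laws when $\ell/\ell_n^{\rm det}\to\infty$. ∎

### A.9 Proof of Theorem 4

We keep the notation of Section A.8, so that $\ell_n^{\rm id}=R_1^{\alpha_1}$.

(i) Let $\mathcal H_i$ be generated by the triples $(J_k,\xi_k,Y_k)$ with $k\ne i$. Let $\Gamma_i$ be the conditional probability, given $\mathcal H_i$, that a further draw from $\tilde q$ differs from all $\xi_k$ with $k\ne i$ and $J_k=1$. Such a new value has law $Q_0$. By Bayes' formula,

$$
\mathbb P(J_i=0\mid\mathcal H_i,Y_i)\le\frac{\varepsilon_nf_{P_0}(Y_i)}{(1-\varepsilon_n)\Gamma_if_{Q_0}(Y_i)}.
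$$

Fix $\theta>0$, and let $E_i=\{|Y_i|\le R_1,\ \Gamma_i\ge\theta n^{\sigma-1}\}$. Since $\varepsilon_n\to0$, formula (1) bounds the right-hand side on $E_i$ by

$$
C\ell n^{-\sigma}R_1^{\nu_0-\nu_1}/\theta=C\ell/(\theta\ell_n^{\rm id}).
$$

After conditioning on any auxiliary randomization, the event $\{\hat\imath=i\}\cap E_i$ is determined by $(\mathcal H_i,Y_i)$. The expected number of outliers of norm above $R_1$ is at most $C\ell/\ell_n^{\rm id}$. On $\{J_i=0\}$, the quantity $\Gamma_i$ equals the probability $\Gamma$ of a new value given all the $\xi_k$ with $J_k=1$. Summing over $i$, we get

$$
\mathbb P(J_{\hat\imath}=0)\le C(1+1/\theta)\,\ell/\ell_n^{\rm id}+\mathbb P(\Gamma<\theta n^{\sigma-1}).\tag{20}
$$

The law of $\tilde q$ is absolutely continuous with respect to that of $G/T$. Its ranked weights therefore satisfy $\tilde q_{(k)}\sim Sk^{-1/\sigma}$ almost surely, for a random $S\in(0,\infty)$. The number $K$ of observed atoms has conditional mean at most $\sum_k\min(1,n\tilde q_{(k)})$, so $K=O_P(n^\sigma)$. The mass $U$ of the unobserved atoms is at least $\sum_{k>K}\tilde q_{(k)}$, so $n^{\sigma-1}/U$ is tight.

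Since $\Gamma$ is a conditional expectation of $U$, Markov's inequality gives

$$
\mathbb P(\Gamma<\theta n^{\sigma-1})\le\mathbb P(U<\sqrt\theta\,n^{\sigma-1})+\sqrt\theta.
$$

Letting $n\to\infty$ and then $\theta\to0$ in (20) proves (i).

(ii) For $r\ge2$, the shell $\{r\le|y|\le2r\}$ is covered by $O(r^{d-1})$ tubes of the form $A(e,r)$ or $A(e,r/2)$. By (13) and the subadditivity of $s\mapsto s^\sigma$,

$$
\int\mathcal K_\xi(\{|y|>R\})^\sigma dQ_0\le CR^{-\alpha_0}.
$$

Thus $f_G(\{|y|>R\})=O_P(R^{-\alpha_0/\sigma})$. By absolute continuity, the same holds for $f_{\tilde q}$.

Take $R=L_nR_1$, where $L_n\to\infty$ so slowly that $\ell R^{-\alpha_1}\to\infty$. Then $nf_{\tilde q}(\{|y|>R\})\to0$ in probability. So, with probability tending to one, no observation with $J_i=1$ has norm above $R$. The number of outliers of norm above $R$ is binomial with mean at least $c\ell R^{-\alpha_1}\to\infty$. With probability tending to one, the farthest observation is therefore an outlier. ∎
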